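# Counting Locally Compatible OSPF Routing Patterns in Complete Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A family of routing trees can be used in an OSPF network only if one set of link weights makes all of them shortest. The valid cycle test inspects two trees at a time. One may hope that inspecting $r$ trees at a time, for a moderate $r$, comes close to the full condition.

We measure the difference for $m$ spanning in-trees in the complete directed graph on $n$ nodes. If $m=o(n)$ and $2\le r\le\min(m,n^{1/500})$, then $(n/r)^{(1+o(1))mn}$ families have compatible weights for every $r$ trees, while at most $(22n/m)^{mn}$ have compatible weights for all trees. For $m=n$ and the same range of $r$, the two numbers are $n^{\Theta(n^2)}$ and $2^{O(n^2)}$. In particular, almost every family of $n$ in-trees without valid cycles lacks compatible weights. For the same $r$, and $m$ up to a small constant times $n$, we also find families in which every $r$ trees are compatible and no $Cr$ trees are, where $C$ is an absolute constant.

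**Key words:** OSPF, routing, compatible weights, valid cycles, asymptotic enumeration, multi-topology routing.

## 1 Introduction

An OSPF operator controls the routing only through the link weights, and the same weights serve all destinations. Routing patterns that are acceptable one by one may therefore be impossible to use together. Linear programming decides whether weights exist, but a planner also needs an explanation when they do not. Design methods such as [1] rely on these explanations, and finding a smallest one is hard [2].

Broström and Holmberg [4, 5] gave an explanation that involves only two patterns, the *valid cycle*. It accounted for 119 of the 120 infeasible instances tested in [4], which suggested that valid cycles capture most of the infeasibility. Obstructions involving more patterns are known to exist, see [7] and [3]. Their existence does not tell us whether they are rare exceptions, or whether a test on three, four or a hundred patterns would remove nearly all of them.

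We study this question by counting families of $m$ spanning in-trees in the complete directed graph on $n$ nodes. Call a family *$r$-compatible* if every $r$ of its trees have compatible weights. Such a family passes every correct test that inspects at most $r$ trees at a time. Our main result is that the number of $r$-compatible families is
$$(n/r)^{(1+o(1))mn}\qquad\text{if } m=o(n)\text{ and }2\le r\le\min(m,n^{1/500}).$$
On this scale, each entry of a routing table has $n$ choices without any test, $n/r$ choices after all tests on $r$ trees, and at most $22n/m$ choices under OSPF. For $m=n$ and the same range of $r$, we determine the exponent up to a constant factor.

As an example, let $m=\lfloor n/\ln n\rfloor$. A typical family without valid cycles then shares only a vanishing fraction of its arcs with any compatible family of in-trees. With multi-topology OSPF [11], where destinations may use different weight sets, it needs $m^{1-o(1)}$ weight sets.

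The closest earlier work is by Cizma and Linial [10]. They showed that $n^{(1/2-o(1))n^2}$ undirected path systems are consistent (sub-optimal, in the terminology of [4]), while $2^{\Theta(n^2)}$ consist of unique shortest paths. Bidirected systems are counted in [12, Appendix C]. These results compare OSPF with sub-optimality, which is weaker than the absence of valid cycles. Our upper bound adapts the idea of [10] that a compatible family is determined by certain sums.

The main contribution is the lower bound. It uses the connection between obstructions and surfaces, which appears in Bodwin [3] and in the theory of Latin bitrades [8]. Random choice followed by deletion is classical, and was applied to triangulated spheres by Brown, Erdős and Sós [6]. The difficulty here is that an LP certificate can have arbitrary multipliers and need not be a surface. We show that the certificates likely to occur are close enough to spheres to be enumerated.

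Section 2 contains the definitions and section 3 the upper bound. Section 4 introduces the patterns used for the lower bound, and section 5 illustrates them. Their obstructions are enumerated in section 6, and the lower bound is proved in section 7. Section 8 treats the number of weight sets, and section 9 lists what remains open.

## 2 Problem formulation

Let $G=(N,A)$ be the complete directed graph on $n$ nodes, and fix a set $D\subseteq N$ of $m$ destinations. A *family* consists of one SP-graph $A_l$ for each $l\in D$. Throughout the paper, $A_l$ is a spanning tree directed towards $l$.

**Definition 1** Positive integer weights $w$ are *compatible* with $A_l$ if, for each node $i$, the path from $i$ to $l$ in $A_l$ is the unique shortest path. A set of SP-graphs is *compatible* if some $w$ is compatible with all of them.

Subpaths of unique shortest paths are unique shortest paths, so this agrees with the definition in [4]. Positive rational weights suffice, since they can be scaled.

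**Definition 2** For $1\le r\le m$, a family is *$r$-compatible* if every $r$ of its SP-graphs are compatible. The number of such families is $F_r(m,n)$. A family *needs $k$ weight sets* if $k$ is the least number of compatible groups into which it can be divided.

There are at most $n^{mn}$ families, and $F_m(m,n)$ of them are compatible. An $r$-compatible family needs at most $\lceil m/r\rceil$ weight sets.

For two trees, a valid cycle is a cycle whose forward arcs lie in one tree and whose backward arcs lie in the other. Two trees with a valid cycle are not compatible [4]. A lower bound on $F_2(m,n)$ is therefore also a lower bound on the number of families without valid cycles.

## 3 An upper bound from reduced costs

The *signature* of a family records the in-degree of each node in each tree, and the multiset of all arcs used by the trees.

**Lemma 1** A compatible family is the only family with its signature.

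**Proof:** Let $w$ be compatible with the trees $A_l$, and let $\pi^l_i$ be the distance from $i$ to $l$. The reduced cost $w_{ij}+\pi^l_j-\pi^l_i$ is zero for $(i,j)\in A_l$ and positive for all other arcs. For any family $(A'_l)$ with the same destinations, the sum
$$\sum_l\ \sum_{(i,j)\in A'_l}\bigl(w_{ij}+\pi^l_j-\pi^l_i\bigr)$$
depends only on the signature of that family. If the two signatures agree, the sum is zero. Then $A'_l\subseteq A_l$, and hence $A'_l=A_l$, for all $l$. □

We also use the projection form of Shearer's inequality [9]: if every projection of a set of $m$-tuples onto $r$ coordinates has at most $Y$ elements, then the set has at most $Y^{m/r}$ elements.

**Theorem 1** For $1\le r\le m\le n$ we have $F_r(m,n)\le(22n/r)^{mn}$.

**Proof:** Fix $r$ destinations. Each tree has at most $4^n$ possible in-degree vectors. The multiset of arcs leaving a given node can be chosen in at most $\binom{n+r-1}{r}\le(2en/r)^r$ ways. By lemma 1, there are at most $(8en/r)^{rn}\le(22n/r)^{rn}$ compatible $r$-tuples. Shearer's inequality completes the proof. □

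## 4 Two-hop patterns and LP-duality

Let $U=N\setminus D$ and $\nu=|U|$. A pair $c=(l,s)\in D\times U$ is a *cell*, lying in *row* $l$ and *column* $s$.

**Definition 3** A *table* $f$ fills some of the cells with *symbols* $f(c)\in U$, in such a way that the cell $(l,v)$ is empty whenever $v$ is a symbol in row $l$.

A table defines a family. The tree $A_l$ contains the arc $(s,f(l,s))$ for each filled cell $(l,s)$, and the arc $(i,l)$ for every remaining node $i\ne l$. Different tables give different families. For $u\in U$, the *star* of $u$ is the tree consisting of all arcs entering $u$.

We associate a variable $a_{lv}$ with the arc $(v,l)$, and a variable $b_{sv}$ with the first hop from $s$ to $v$. For each filled cell $c=(l,s)$ and each $u\in U\setminus\{f(c)\}$, we have the inequality
$$a_{l,f(c)}+b_{s,f(c)}<a_{lu}+b_{su}, \tag{1}$$
which we denote by $(c,u)$.

**Definition 4** A *conflict* is an inclusion-minimal nonempty set of inequalities (1) having a combination with positive multipliers in which all variables cancel. Its cells are the cells $c$ of its inequalities $(c,u)$, and its rows, columns and symbols are those of its cells.

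Emptying cells of a table creates no new conflict.

**Lemma 2** Let $R\subseteq D$. If no conflict has all its rows in $R$, then the trees $A_l$, $l\in R$, together with all stars of nodes in $U$, are compatible.

**Proof:** By Gordan's theorem of the alternative, the inequalities (1) for the rows in $R$ have a solution. We may take it rational, with all values less than $1/10$ in absolute value. For each filled cell $(l,s)$ with $l\in R$ and symbol $v$, set
$$w_{sv}=2+b_{sv},\qquad w_{vl}=2+a_{lv},\qquad w_{sl}=5.$$
Definition 3 ensures that no arc receives two different values. Give all other arcs weight 3.

Every path with at least two arcs has weight above $3.8$. Each arc of weight at most 3 is therefore a unique shortest path. This covers the stars and the one-arc paths to $l$ in $A_l$, for $l\in R$.

Now let $(l,s)$ be filled, with $l\in R$. The desired path from $s$ to $l$ has weight below $4.2$. The direct arc has weight 5, a path with three or more arcs has weight above $5.7$, and a two-arc path containing an arc of weight at least 3 has weight above $4.9$. Any other competing path has weight $4+b_{su}+a_{lu}$ for some $u\in U$, and is longer than the desired path by (1). □

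We record two properties of a conflict. Draw each inequality $(c,u)$ as an arc from $f(c)$ to $u$, with its multiplier as flow.

**(C1)** The arcs of each row form a circulation, because the $a$-variables cancel. The arcs of each column form a circulation, because the $b$-variables cancel. Every variable of the conflict occurs both on a left-hand side and on a right-hand side. In particular, for each inequality $(c,u)$, the conflict has a cell with symbol $u$ in the row of $c$, and one in the column of $c$. It thus has at least two rows.

**(C2)** By minimality, the inequalities cannot be divided into two nonempty sets without a common variable. Moreover, their linear forms have only one linear dependence, up to scaling. Otherwise we could subtract a multiple of a second dependence from the positive one, and obtain a nonzero nonnegative dependence with smaller support.

## 5 A small example

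Consider the following two tables.

$$\begin{array}{c|cc} & s & s'\\ \hline l_1 & 1 & 2\\ l_2 & 2 & 1\end{array}\qquad\qquad\begin{array}{c|cc} & s & s'\\ \hline l_1 & 1 & 2\\ l_2 & 2 & 3\\ l_3 & 3 & 1\end{array}$$

In either table, compare each cell with the other symbol of its row. The resulting inequalities add up to $0<0$.

The left table contains the valid cycle $s-1-s'-2-s$. In the right table, any two rows share only one symbol, so (C1) rules out a conflict with two rows. Its family is 2-compatible but not compatible.

The left table has 4 cells, and 6 rows, columns and symbols in total. For the right table the numbers are 6 and 8. The difference 2 is the Euler characteristic of the sphere, and we show next that no conflict has a larger difference.

## 6 The structure of conflicts

Consider a conflict with $B$ inequalities, $E$ cells and $t$ rows. Let $V$ be the number of its rows, plus the number of its columns, plus the number of its symbols. Let $P$ and $Q$ be the numbers of distinct pairs (row, symbol) and (column, symbol) among its cells. The *defect* of the conflict is
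$$\delta=E+2-V.$$

**Lemma 3** We have $\delta\ge(B-E)+(E-P)+(E-Q)$, and the three terms are nonnegative.

**Proof:** The terms are nonnegative by definition. By (C1) the conflict has $P+Q$ variables, and by (C2) its linear forms have rank $B-1$. All the forms vanish at
$$a_{lv}=\alpha_l+\gamma_v,\qquad b_{sv}=\beta_s-\gamma_v,$$
for any values of the $V$ parameters $\alpha,\beta,\gamma$.

View the variables as edges joining rows and columns to symbols. The variables of one inequality form a 4-cycle, so this graph is connected by (C2). The parameters that give $a=b=0$ therefore form a line, and the common null space of the forms has dimension at least $V-1$. Hence $B-1\le P+Q-(V-1)$, which is the claim. □

A *map* is a graph, possibly with loops and parallel edges, with a cyclic order of the edge ends at each vertex. It determines an embedding of each component in an orientable surface. Its *genus* is the sum of the genera of these surfaces. We need a crude bound, obtained from a standard encoding.

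**Lemma 4** Up to isomorphism, there are at most $36^k(2k)^{4g}$ connected maps with $k\ge1$ edges and genus $g$.

**Proof:** Delete edges lying between two different faces until one face remains. By Euler's formula, what is left is a spanning tree and $2g$ further edges. There are at most $4^k$ plane trees with at most $k$ edges. Each of the $4g$ ends of the further edges is inserted in one of at most $2k$ corners.

The deleted edges are non-crossing chords of the single face. Walk once around that face, and record whether we pass a side of a remaining edge, the first end of a chord, or the second end of a chord. This word has length $2k$ and determines the chords, so there are at most $9^k$ possibilities. □

The *shape* of a conflict is its set of cells with the three partitions into rows, columns and symbols, up to isomorphism. The next lemma is the key estimate. For defect zero, the bound grows only exponentially with the number of rows.

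**Lemma 5** For each $0<\varepsilon<1$ there is a constant $K$ such that, for all $t\ge2$, $\delta\ge0$ and $Z\ge1$,
$$\sum(1-\varepsilon)^E\le K^{t+\delta}Z^{70\delta}.$$
The sum is over the shapes of conflicts with $t$ rows, defect $\delta$ and $E\le Z$ cells.

**Proof:** We encode each shape by a map and $O(\delta)$ corrections.

*Two permutations.* Take a conflict with the given shape, and choose one inequality $(c,u(c))$ for each cell $c$. By (C1) and lemma 3, the pair (column of $c$, $u(c)$) takes at least $Q-(B-E)\ge E-\delta$ different values. For each value, select one cell $c$ giving it, and let $\sigma(c)$ be a cell of the conflict in that column with symbol $u(c)$. This is injective. Extend $\sigma$ arbitrarily to a permutation of the cells, and call the unselected cells *$\sigma$-exceptional*.

Define a permutation $\tau$ in the same way, using rows, and put $\varphi=\tau\sigma^{-1}$. There are at most $\delta$ exceptional cells of each kind. If $c$ is of neither kind, then $\varphi$ sends $\sigma(c)$ to $\tau(c)$, and both have symbol $u(c)$. These two cells are different, since only $c$ lies in both the row and the column of $c$. It follows that $\varphi$ has at most $2\delta$ fixed points. Also, $\sigma$ has at most $\delta$ fixed points, since $u(c)\ne f(c)$.

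*The map.* Form the bipartite map whose edges are the cells, whose black vertices are the cycles of $\sigma$, and whose white vertices are the cycles of $\varphi$. Its faces correspond to the cycles of $\varphi\sigma=\tau$. If it has $\kappa$ components and genus $g$, then Euler's formula says that the three permutations have $E+2\kappa-2g$ cycles in total.

To bound $\kappa$, form an auxiliary graph on the cells and variables. Join each cell to its two left-hand variables, and to the two right-hand variables of each of its inequalities. This graph has $2E+2B$ edges and is connected by (C2).

Each $c$ that is not $\sigma$-exceptional is joined to $\sigma(c)$ by a two-edge path through a $b$-variable. The same holds for $\tau$, with $a$-variables. No two of these paths use the same variable, so they contain at least $4(E-\delta)$ edges. At most $2(B-E)+4\delta\le6\delta$ edges lie outside the paths. Deleting them leaves at most $1+6\delta$ components, and the cells in each belong to one component of the map. Hence
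$$\kappa\le1+6\delta.$$

*Recovering the shape.* Cut the cycles of $\sigma$ and $\tau$ after their exceptional cells. Cut the cycles of $\varphi$ between $\sigma(c)$ and $\tau(c)$ whenever $c$ is exceptional of either kind. This makes at most $4\delta$ cuts. Each resulting piece of $\sigma$, $\tau$ or $\varphi$ lies in one column, row or symbol class, respectively. The total number $q$ of pieces therefore satisfies
$$V\le q\le E+2\kappa-2g+4\delta\le V+17\delta-2g.$$
Thus $2g\le17\delta$ and $q-V\le17\delta$, and the map has at most $t+17\delta$ faces.

The shape is determined by the map, the two sets of exceptional cells, and at most $17\delta$ mergers of pieces. A merger is specified by one of the three partitions and two cells. Each map thus arises from at most
$$(Z+1)^{2\delta}(3Z^2+1)^{17\delta}\le(2Z)^{36\delta}$$
shapes.

*Counting the maps.* Suppress the vertices of degree two, keeping one vertex in each component that is a cycle. Suppose that $k_0$ edges and $v_0$ vertices remain. Euler's formula gives
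$$k_0-v_0\le(t+17\delta)-2\kappa+2g\le t+34\delta-2\kappa.$$
At most $3\delta$ vertices have degree one and at most $\kappa$ have degree two, so $2k_0\ge3v_0-6\delta-\kappa$. Equivalently, $k_0\le3(k_0-v_0)+6\delta+\kappa$.

Join the components by $\kappa-1$ marked bridges. We get a connected map of genus $g$ with $k$ edges, where
$$k\le3t+108\delta\qquad\text{and}\qquad k\le2Z.$$
For given $k$ and $g$, lemma 4 allows at most $36^k(4Z)^{34\delta}$ such maps. There are at most $2^k$ choices of the marked edges, and at most $2^\kappa\le2^k$ choices of the black side of each component.

Finally, each unmarked edge represents a path of some length $i\ge1$, and these lengths add up to $E$. Summing $(1-\varepsilon)^i$ over all lengths gives at most $1/\varepsilon$ per edge. The sum in the lemma is therefore at most
$$\sum_{k\le3t+108\delta}\ \sum_{g\le9\delta}(144/\varepsilon)^k\,(4Z)^{34\delta}(2Z)^{36\delta}\le K^{t+\delta}Z^{70\delta}$$
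for a suitable $K$ depending only on $\varepsilon$. □

## 7 A method for generating $r$-compatible families

Fix $0<\varepsilon\le1/12$. Assume that $2\le r\le n^{1/500}$ and $r\le m\le\varepsilon n$, and put
$$x=1-\varepsilon,\qquad\theta=\varepsilon/10,\qquad\rho=\theta/r,\qquad p=\frac{x}{\rho\nu}.$$
In this section $n$ is large in terms of $\varepsilon$, and all estimates are uniform in $r$ and $m$. We construct a table as follows.

1. **List phase:** For each row $l$, form a list $L_l\subseteq U$ by including each node independently with probability $\rho$. The lists are *regular* if, for $i=1,2,3$, any $i$ different lists have between $(1-\theta)\rho^i\nu$ and $(1+\theta)\rho^i\nu$ common elements. If they are not regular, stop with the empty table.

2. **Filling phase:** Treat the cells $(l,s)$ with $s\notin L_l$ independently. Choose each $v\in L_l$ as the symbol with probability $p$, and leave the cell empty with the remaining probability. Cells with $s\in L_l$ stay empty. Call the result $f$.

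3. **Cleaning phase:** For each set of cells that is the cell set of a conflict of $f$ with at most $r$ rows, empty one of these cells.

Step 2 is well defined, since $p|L_l|\le x(1+\theta)\le1$. By lemma 2, the cleaned table gives an $r$-compatible family.

As $\rho^3\nu\ge n^{0.99}$, the Chernoff bound shows that the lists are regular with probability $1-o(1)$. Each row then has at least $(1-\theta)\nu$ cells that are filled independently with probability at least $x(1-\theta)$. Hence, with probability $1-o(1)$, the table $f$ has at least $(1-2\varepsilon)m\nu$ filled cells. We must show that few of them are lost in step 3. We begin by excluding large conflicts.

**Lemma 6** With probability $1-o(1)$, every conflict of $f$ with at most $r$ rows has at most $n^{1/80}$ cells.

**Proof:** Condition on regular lists. The columns of $f$ are then independent. Fix a set $R$ of $r$ rows and a row $l\in R$. For $u,v\in L_l$, let $j(v)$ be the number of other rows of $R$ whose lists contain $v$, and let $J(v,u)$ be the number of those whose lists contain both $v$ and $u$.

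*A graph for row $l$.* Define a directed graph $H$ on $\{v\in L_l: j(v)\ge1\}$. Column $s$ *produces* the arc $(v,u)$, where $v\ne u$, if $f(l,s)=v$ and there are distinct rows $l_1,\dots,l_k\in R\setminus\{l\}$, $k\ge1$, with
$$f(l_1,s)=u,\qquad f(l_{i+1},s)\in L_{l_i}\ \ (1\le i<k),\qquad v\in L_{l_k}.$$
The arcs of $H$ are those produced by some column.

Consider a conflict with rows in $R$, and one of its inequalities $(c,u)$ with $c=(l,s)$. By (C1), its arc lies on a simple directed cycle in the circulation of column $s$. The arcs of this cycle come from cells with different symbols, and hence from different rows. Again by (C1), the head of each arc belongs to the list of its row. So column $s$ produces $(f(c),u)$. Since the arcs of row $l$ also form a circulation, $f(c)$ lies on a directed cycle of $H$. We therefore bound the number of vertices on such cycles.

*Arc probabilities.* For different rows $l'$ and $l''$, the probability that $f(l'',s)\in L_{l'}$ is at most $p(1+\theta)\rho^2\nu\le\rho$. Moreover, $\sum_{k\ge2}r^{k-2}\rho^{k-1}\le2\rho$. Summing over the sequences of rows, a given column produces $(v,u)$ with probability at most $M(v,u)/\nu$, where
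$$M(v,u)=\nu p^2\bigl(J(v,u)+2\rho\,j(v)j(u)\bigr).$$
Put $W=(1+\theta)^2\rho^2\nu$. For each $l'\in R\setminus\{l\}$, regularity gives
$$\sum_{u\in L_l\cap L_{l'}}j(u)\le(1+\theta)(\rho^2\nu+r\rho^3\nu)=W.$$
Hence $\sum_uJ(v,u)j(u)\le Wj(v)$ and $\sum_uj(u)^2\le rW$. It follows that
$$\sum_uM(v,u)j(u)\le x^2(1+\theta)^2(1+2\theta)\,j(v)\le x\,j(v). \tag{2}$$

*Few disjoint cycles.* Arcs with different tails must be produced by different columns. A given set of such arcs is therefore present with probability at most the product of their $M$-values. We have $M(u,v)\le2\nu p^2j(u)j(v)$ and $\nu p^2W\le1$, so (2) gives
$$\operatorname{tr}M^k\le2\nu p^2x^{k-1}\sum_vj(v)^2\le2r\,x^{k-1}.$$
The products of the $M$-values, summed over all directed cycles, thus total at most $2r/\varepsilon$. Let $h=\lceil r\ln^2n\rceil$. The probability that $H$ has $h$ vertex-disjoint directed cycles is at most $(2r/\varepsilon)^h/h!\le e^{-h}$.

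*Small reachable sets.* Let $T=\lceil r^3\ln^2n\rceil$. Explore $H$ from a given vertex $v_1$, processing one reached vertex $v_i$ in each step, for at most $T$ steps. To process $v_i$, find the columns with $f(l,s)=v_i$ and reveal them completely. Let $X_i$ be the sum of $j(u)$ over these columns and the arcs $(v_i,u)$ that they produce.

The unrevealed columns remain independent, and each is conditioned on an event of probability at least $1-Tp=1-o(1)$. By (2), the conditional expectation of $X_i$ is at most $xj(v_i)/(1-Tp)$. Each column contributes at most $r^2$ to $X_i$. Put $\lambda=\theta/r^2$. Since $e^y\le1+(1+\theta)y$ for $0\le y\le\theta$, we obtain
$$\mathbb E\bigl[e^{\lambda X_i}\mid\text{earlier steps}\bigr]\le\exp\Bigl(\frac{\lambda(1+\theta)x\,j(v_i)}{1-Tp}\Bigr)\le\exp\bigl(\lambda(1-\varepsilon/2)j(v_i)\bigr).$$
Consequently $\exp\bigl(\lambda\sum_i(X_i-(1-\varepsilon/2)j(v_i))\bigr)$, with the sum taken over the steps performed, has expectation at most 1.

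If $T$ vertices are processed, then $\sum_iX_i\ge\sum_ij(v_i)-r$, because each of them except $v_1$ was reached by an arc. The exponent is then at least $\lambda(\varepsilon T/2-r)$. By Markov's inequality, $T$ vertices are reachable from $v_1$ with probability at most $\exp(1-\varepsilon\theta r\ln^2n/2)$.

*The size of a conflict.* The number of cells in row $l$ with a given symbol is binomial with mean at most $r/\theta$. It is at least $h$ with probability at most $(r/\theta)^h/h!\le e^{-h}$.

There are at most $n^{r+2}$ choices of $R$, $l$ and a vertex or symbol. With probability $1-o(1)$, none of the three events estimated above occurs for any choice. Each $H$ then has fewer than $h$ strongly connected components containing a cycle, each with fewer than $T$ vertices. A conflict with at most $r$ rows thus has at most
$$r\cdot hT\cdot h=O(r^6\ln^6n)\le n^{1/80}$$
cells. □

**Lemma 7** There is an $\eta$ with $0<\eta\le\varepsilon$, depending only on $\varepsilon$, such that the following holds for $m\le\eta n$. With probability at least $1/2$, the cleaned table has at least $(1-3\varepsilon)m\nu$ filled cells.

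**Proof:** Fix the shape of a conflict. Its rows, columns and symbols can be placed in at most $m^t\nu^{V-t}$ ways. A given placement occurs in $f$ with probability at most $\rho^Pp^E$, since $P$ specified list memberships must hold and $E$ specified symbols must be chosen. By lemma 3, $E-P\le\delta$. The expected number of occurr{}ences of the shape is therefore at most
$$m^t\nu^{V-t}\rho^Pp^E=\Bigl(\frac m\nu\Bigr)^t\nu^{2-\delta}\rho^{-(E-P)}x^E\le\nu^2\Bigl(\frac m\nu\Bigr)^t(\rho\nu)^{-\delta}x^E.$$
Apply lemma 5 with $Z=n^{1/80}$. The expected number of cell sets of conflicts with at most $Z$ cells is at most
$$\nu^2\sum_{t\ge2}\Bigl(\frac{Km}{\nu}\Bigr)^t\ \sum_{\delta\ge0}\Bigl(\frac{Kn^{7/8}}{\rho\nu}\Bigr)^\delta\le4K^2m^2,$$
provided that $\eta$ is small and $n$ is large.

Choose $\eta$ so that this is at most $\varepsilon m\nu/4$. With probability at least $3/4$, there are then at most $\varepsilon m\nu$ such sets. By lemma 6, the cleaning phase empties at most $\varepsilon m\nu$ cells with probability at least $3/4-o(1)$. Together with the bound on the number of filled cells of $f$, this proves the lemma. □

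**Theorem 2** For every $\varepsilon>0$ there is an $\eta>0$ such that, for all sufficiently large $n$,
$$(n/r)^{(1-\varepsilon)mn}\le F_r(m,n)\le(22n/r)^{mn}$$
whenever $2\le r\le n^{1/500}$ and $r\le m\le\eta n$. There is also an absolute constant $c>0$ such that $F_r(n,n)\ge n^{cn^2}$ for all sufficiently large $n$ and $2\le r\le n^{1/500}$.

**Proof:** The upper bound is theorem 1. For the lower bound, it suffices to treat $\varepsilon\le1/12$ and obtain the exponent $1-5\varepsilon$.

Let $\mathcal T$ be the set of tables with at least $(1-3\varepsilon)m\nu$ filled cells and no conflict with at most $r$ rows. By lemma 7, $f$ extends some member of $\mathcal T$ with probability at least $1/2$. It extends any given member with probability at most $p^{(1-3\varepsilon)m\nu}$. Since $\nu\ge(1-\varepsilon)n$ and $n/r\to\infty$, we get
$$|\mathcal T|\ge\tfrac12(\theta\nu/r)^{(1-3\varepsilon)m\nu}\ge(n/r)^{(1-5\varepsilon)mn}.$$
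By lemma 2, these tables give distinct $r$-compatible families.

For the last claim, fix $\varepsilon=1/12$, take $m=\lfloor\eta n\rfloor$, and add the stars of all nodes in $U$. The resulting families of $n$ trees are still $r$-compatible by lemma 2. □

**Comments:** For $m=o(n)$ and $r$ in the stated range, theorem 2 gives $F_r(m,n)=(n/r)^{(1+o(1))mn}$. The method serves as an existence proof, and we make no claim about the running time of the cleaning phase.

## 8 The number of weight sets needed

We first describe a typical family that passes all tests on $r$ trees. Here *almost every* means all but a fraction tending to zero as $n\to\infty$.

**Theorem 3** Let $2\le r\le\min(m,n^{1/500})$, and fix $\varepsilon>0$.

(a) If $m=o(n)$, almost every $r$-compatible family needs more than $(m/r)n^{-\varepsilon}$ weight sets.

(b) If $m=o(n)$, $m=n^{1-o(1)}$ and $r=n^{o(1)}$, almost every $r$-compatible family $(A_l)$ satisfies $\sum_l|A_l\cap A'_l|<\varepsilon mn$ for every compatible family $(A'_l)$.

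(c) If $m=n$, almost every $r$-compatible family needs more than $n^{c/2}$ weight sets, with $c$ as in theorem 2.

The statements for $r=2$ also hold for almost every family without valid cycles.

**Proof:** Let $1\le k\le m$. The destinations can be divided into $k$ groups, possibly empty, in at most $k^m\le2^{mn}$ ways. Suppose that the groups have sizes $m_1,\dots,m_k$. By theorem 1 and the convexity of $y\ln y$, the number of families in which every group is compatible is at most
$$\prod_{i:\,m_i>0}(22n/m_i)^{m_in}\le(22nk/m)^{mn}.$$
Hence at most $(44nk/m)^{mn}$ families need $k$ or fewer weight sets.

For $k\le(m/r)n^{-\varepsilon}$, this number is at most $(44n^{1-\varepsilon}/r)^{mn}$. Theorem 2 gives $F_r(m,n)\ge(n^{1-\varepsilon/2}/r)^{mn}$, which proves (a). For (c), compare $(44n^{c/2})^{n^2}$ with $n^{cn^2}$.

For (b), at most $2^{mn}n^{(1-\varepsilon)mn}$ families share $\varepsilon mn$ or more arcs with a given family. There are at most $(22n/m)^{mn}=n^{o(mn)}$ compatible families, whereas $F_r(m,n)=n^{(1-o(1))mn}$.

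These arguments use only lower bounds on the size of the class considered, so they also apply to the families without valid cycles. □

The passage from compatibility to incompatibility can also be abrupt, with all groups of one size compatible and all groups of a somewhat larger size incompatible.

**Theorem 4** (a) There are absolute constants $C$ and $\eta_0>0$ such that, for all sufficiently large $n$, $2\le r\le n^{1/500}$ and $r\le m\le\eta_0n$, some $r$-compatible family contains no $Cr$ compatible trees.

(b) For all $2\le r\le m\le n/2$, some $r$-compatible family contains no $32L$ compatible trees, where $L=\lceil r\log_2(em/r)\rceil+1$.

**Proof:** (a) Run the method of section 7 with $\varepsilon=1/12$ and $2m$ rows. By lemma 7, with probability at least $1/2$, at least three quarters of the cells are filled after cleaning. At least $m$ rows are then at least half full. We keep the trees of $m$ such rows, and rename the nodes so that their destinations form $D$.

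Let $k=Cr$. It remains to show that, with probability $1-o(1)$, no subtable of $f$ on $k$ rows, each at least half full, gives compatible trees.

The rows and the filled positions of such a subtable can be chosen in at most $n^k2^{kn}\le4^{kn}$ ways. Suppose that there are $y\ge k\nu/2$ filled positions, with $y_s$ of them in column $s$. The signature of the $k$ trees is determined by their in-degrees and by the multiset of symbols in each column. By lemma 1 and convexity, the number of compatible fillings is at most
$$4^{kn}\prod_{s:\,y_s>0}(2e\nu/y_s)^{y_s}\le4^{kn}(2e\nu^2/y)^y\le4^{kn}(4e\nu/k)^y.$$
Each occurs in $f$ with probability at most $p^y\le(r/(\theta\nu))^y$. Since $y\ge kn/4$, for a sufficiently large integer $C$ the total probability is at most
$$16^{kn}\bigl(4e/(\theta C)\bigr)^{kn/4}=o(1).$$

(b) If $32L>m$, the empty table will do. Otherwise, choose vectors $z_l\in\{0,1\}^L$, $l\in D$, such that any $r$ of them are linearly independent modulo 2, and hence over the reals. This can be done greedily, as in the Gilbert–Varshamov bound, since $\sum_{i<r}\binom mi\le(em/r)^r<2^L$.

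Select $\lfloor\nu/(3L)\rfloor\ge\nu/(6L)$ disjoint *rings* in $U$. A ring consists of symbols $v_1,\dots,v_L$, with indices taken modulo $L$, and columns $s_{i,0},s_{i,1}$ for $i=1,\dots,L$. Give each row an independent uniform random sign for each ring. In row $l$, fill column $s_{i,z_l(i)}$ with $v_i$ if the sign is positive, and with $v_{i+1}$ if it is negative. All other cells are empty.

Suppose that there is a conflict with at most $r$ rows. By (C1), its arcs in the columns $s_{i,0}$ and $s_{i,1}$ join $v_i$ and $v_{i+1}$. In a given ring, the circulation of row $l$ therefore consists of a signed amount $\mu_l$ sent around the ring. The circulations in the columns $s_{i,1}$ give $\sum_l\mu_lz_l=0$. So all $\mu_l$ vanish in every ring, which is a contradiction. By lemma 2, the family is $r$-compatible for all choices of signs.

Now fix $k=32L$ rows, and suppose that $w$ is compatible with their trees. In a given ring, let $\xi_{i,z}$ be the weight of $(s_{i,z},v_{i+1})$ minus the weight of $(s_{i,z},v_i)$. Compare the two-arc paths from $s_{i,z_l(i)}$ to $l$ through $v_i$ and $v_{i+1}$, and add over $i$. The weights of the last arcs cancel, so $\sum_i\xi_{i,z_l(i)}$ is nonzero and has the sign of row $l$.

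An arrangement of $k$ hyperplanes in $\mathbb R^{2L}$ has at most $\sum_{i\le2L}\binom ki\le(16e)^{2L}\le2^{k/2}$ regions. The signs in one ring are thus attainable with probability at most $2^{-k/2}$, and the signs in all rings with probability at most $2^{-8\nu/3}<2^{-m}$. There are at most $2^m$ sets of rows, so some choice of signs makes every $k$ trees incompatible. □

**Comments:** In part (a), take $m=\lfloor\eta_0n\rfloor$, keep all $2m$ rows, and add the stars. For $2\le r\le n^{1/500}$, this gives an $r$-compatible family of $n$ trees that needs $\Omega(n/r)$ weight sets. The trivial bound $\lceil n/r\rceil$ is therefore tight up to a constant factor. Part (b) shows that even tests on a small constant fraction of the trees can all be passed by an incompatible family.

## 9 Conclusions

For in-trees in a complete network, we have found the leading term of $\log F_r(m,n)$ when $m=o(n)$ and $2\le r\le\min(m,n^{1/500})$, and its order of magnitude when $m=n$. With one tree for each node, almost every family without valid cycles lacks compatible weights. This remains true when valid cycles are replaced by all obstructions involving at most $n^{1/500}$ trees.

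These results do not contradict the computations in [4], where the instances were small modifications of compatible families. They show that the success observed there depends on how the instances arise.

Three questions are not settled here: the leading constant for $m=n$, the count for $r$ between $n^{1/500}$ and $m$, and the corresponding counts in sparse networks. Theorem 1 holds in every network, since missing arcs can be given large weights, but our lower bounds use the density of the graph.
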